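# Phantom Correlations in Reward Models: How Much Can Pairwise Comparisons Hide?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise comparisons do not identify a correlated probit model. Cherapanamjeri, Daskalakis, Farina and Mohammadpour showed that every such model shares its pairwise choice probabilities with infinitely many others. We ask how far away those others can be. Suppose that the mean utilities of the $n$ alternatives are spread over an interval, and measure distance by the root-mean-square difference of normalized covariance entries. For independent utilities of equal variance, we prove that the answer is $\Theta(1/\log n)$. When the factor loadings and noise levels of the alternatives are drawn from any bounded distribution other than a point mass, it is $\widetilde\Theta(1/\sqrt n)$. The rival model is unrestricted, and the true model needs no rank or genericity condition. Consequently, a semidefinite program learns the covariance of a large heterogeneous catalog from polynomially many pairwise comparisons. In contrast, ruling out correlations of size $\varepsilon$ in the independent model takes $\exp(\Omega(1/\varepsilon))$ comparisons.

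## 1 Introduction

Reward models are usually fitted to pairwise comparisons made by anonymous users. When users disagree, a natural description of the population is the correlated probit model. Each user draws a utility vector $X\sim\mathcal N(\mu,\Sigma)$ and prefers $i$ to $j$ when $X_i\ge X_j$. The covariance records which alternatives appeal to the same people.

Cherapanamjeri et al. (2025) proved that pairwise probabilities never determine a nondegenerate model on $n\ge3$ alternatives, and that three-way rankings do. In their experiments, pairwise training even finds correlations where there are none. Their theorem produces an infinite set of indistinguishable models, but does not measure it. Two questions remain: i) *How far from the truth can an indistinguishable model be?* and ii) *If it must be close, can we get close with finitely many comparisons?*

When all means coincide, comparisons carry no information. We study large catalogs whose means fill an interval, and obtain three results.

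1. For independent utilities of equal variance, the largest phantom correlations compatible with exact pairwise data have root-mean-square size $\Theta(1/\log n)$ (Theorem 4.3).
2. If the covariance structure varies among alternatives independently of their means, the ambiguity falls to $\widetilde\Theta(n^{-1/2})$. It is enough for a constant fraction of the catalog to vary in this way (Theorem 4.5).
3. The second case admits a polynomial-time estimator, while certifying the first takes exponentially many samples (Theorems 5.1 and 5.2).

Thus heterogeneity makes the covariance exponentially easier to pin down from pairs.

## 2 Related work

The closest work is Cherapanamjeri et al. (2025). We adopt their model and normalization. We also use an idea from their impossibility proof, which is to perturb the means and then solve for the covariance. We know of no earlier bound showing that the resulting set shrinks with $n$.

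The probit goes back to Thurstone (1927), whose Case V is the independent model with equal variances. Binary probit is a *moderate utility model*: choice depends on a utility difference divided by a distance (Halff, 1976; He and Natenzon, 2024). Uniqueness results for such models are available when utility is linear in observed attributes (e.g., Shubatt and Yang, 2024). We observe no attributes.

Psychometricians have long fitted low-dimensional covariance structures to pairwise frequencies (see Carroll and De Soete, 1991). Uniqueness within such a family does not exclude a very different model outside it, whereas our bounds hold against all probit models. Another remedy is to collect several comparisons from each user (Maydeu-Olivares and Hernández, 2007; Aiyer and Shao, 2026). We use one.

Our proofs concern *Loewner matrices*, which are matrices of divided differences. Their positivity characterizes operator monotone functions (Löwner, 1934), and their conditional negativity is tied to operator convexity (Bhatia and Sano, 2009; Hiai and Sano, 2012). The first step of Proposition A.2 adapts the Hilbert space proof of Löwner's theorem due to Korányi (1956). The new ingredient is a sharp rigidity estimate for Loewner matrices whose *entrywise squares* are conditionally negative.

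## 3 Problem Setup, and the Limits of Pairwise Observations

We write the true model as
$$X_i=\mu_i+\langle v_i,g\rangle+\tau_i\xi_i ,$$
where $v_i\in\ell^2$, and the $\xi_i$ and the coordinates of $g$ are independent standard Gaussians. Every positive definite $\Sigma$ has this form. We call $\theta_i=(v_i,\tau_i)$ the *type* of alternative $i$.

Fix $B\ge4$. A set of $k$ points in $[-1,1]$ is *spread* if its points are at least $1/(Bk)$ apart and every point of $[-1,1]$ is within $B/k$ of the set.

**Assumption 3.1.** The means $\mu_1<\dots<\mu_n$ are spread, $\|v_i\|\le B$, and $1/B\le\tau_i\le B$.

Constants $c,C>0$ may change from line to line. They depend only on $B$ and, where it appears, the type distribution $\pi$. We enlarge $B$ by a bounded factor when passing to subsets, and we take $n$ and $m$ larger than a constant. We write $\circ$ for the entrywise product and $\Pi=I-\mathbf 1\mathbf 1^\top/n$.

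Let $d_{ij}$ be the standard deviation of $X_i-X_j$. Pairwise data reveal exactly the *scores*
$$z_{ij}=\Phi^{-1}\big(\Pr\{X_i\ge X_j\}\big)=\frac{\mu_i-\mu_j}{d_{ij}}.$$
To remove location and scale, we associate with means $\nu$ and distances $e$ the normalized parameters
$$\bar\mu'=\frac{\Pi\nu}{s},\qquad \bar\Sigma'=-\frac{\Pi(e\circ e)\Pi}{2s^2},\qquad\text{where } s^2=\frac1{2n^2}\sum_{i,j}e_{ij}^2. \tag{1}$$
For a probit model, $\bar\Sigma'$ is the centered covariance scaled to have trace $n$. Let $(\bar\mu,\bar\Sigma)$ be the normalized parameters of $(\mu,d)$. Our object of study is the *radius of ambiguity*
$$R_\eta=\sup\Big\{\tfrac1n\|\bar\Sigma'-\bar\Sigma\|_F\ :\ \max_{i\ne j}|z'_{ij}-z_{ij}|\le\eta\Big\}.$$
The supremum is over **all** probit models in which each difference $X'_i-X'_j$ has positive variance. These rivals need not satisfy Assumption 3.1. The next result, proved in Appendix C, shows what one can hope for.

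**Theorem 3.2.** *Every model satisfying Assumption 3.1 has $R_0\ge c/\sqrt n$. Some such model has $R_0\ge c$.*

The proof of the first claim moves the covariance of nearly tied alternatives by a constant, which is why we average over entries. The second claim shows that spread means alone are not enough.

## 4 Identifiability

A symmetric matrix or kernel $M$ is *conditionally negative* if $u^\top Mu\le0$ whenever $\sum_i u_i=0$. If $e$ is a Euclidean distance matrix, then $e\circ e$ is conditionally negative, and so is $\big((e_{ij}^2+a)^{1/2}\big)$ for every $a\ge0$ (Schoenberg, 1938). This suggests a convex relaxation.

**Definition 4.1.** An *$\eta$-candidate* is a pair $(\nu,e)$, where $e$ is a nonzero, conditionally negative pseudometric on $[n]$ and
$$|\nu_i-\nu_j-z_{ij}e_{ij}|\le\eta\, e_{ij}\qquad\text{for all } i\ne j.$$

Every rival in the definition of $R_\eta$ gives an $\eta$-candidate. Its distances are governed by the Loewner matrix
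$$L_{ij}=\frac{\nu_i-\nu_j}{\mu_i-\mu_j}.$$

**Lemma 4.2.** *For $\eta\le c$, every $\eta$-candidate can be multiplied by a positive number so that $L_{1n}=1$. After this scaling, $e_{ij}\le C$, the quantity $s$ in (1) is at least $c$, and*
$$|\nu_i-\nu_j|\le C(|\mu_i-\mu_j|+\eta),\qquad |e_{ij}-L_{ij}d_{ij}|\le \frac{C\eta}{|\mu_i-\mu_j|}. \tag{2}$$

*Proof.* Let $\Delta=\max e_{ij}$. For $i<j$ we have $z_{ij}<0$, so $\nu_i\le\nu_j+\eta\Delta$. Hence all differences of $\nu$ are at most $\nu_n-\nu_1+2\eta\Delta$.

If $|\mu_i-\mu_j|\ge1/2$, then $|z_{ij}|-\eta\ge c$, so $e_{ij}\le C|\nu_i-\nu_j|$. Any two alternatives are joined by at most three such pairs, passing through $1$ and $n$. The triangle inequality gives $\Delta\le C(\nu_n-\nu_1+2\eta\Delta)$, and therefore $\Delta\le C(\nu_n-\nu_1)$.

We may thus scale to $L_{1n}=1$, and then $\Delta\le C$. Both bounds in (2) now follow from Definition 4.1. By the first, $|\nu_i-\nu_j|\ge1$ when $i\le cn$ and $j\ge(1-c)n$. These pairs have $e_{ij}\ge c$, so $s\ge c$. ∎

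We always use this scaling.

### 4.1 The Case of Independent Utilities

**Theorem 4.3.** *Suppose Assumption 3.1 holds with $v_i=0$ and $\tau_i=\tau$ for all $i$. For $0\le\eta\le c$,*
$$\frac{c}{\log\min(n,1/\eta)}\le R_\eta\le\frac{C}{\log\min(n,1/\eta)}.$$
*In particular, $R_0=\Theta(1/\log n)$.*

Here $d_{ij}=\sqrt2\tau$ is constant, so an exact rival is a Loewner matrix that is also a Euclidean distance matrix. For the upper bound, we approximate $\nu$ by an analytic function of $\mu$. We then continue the Euclidean constraint to within distance $O(1/\log n)$ of the singularities of that function, where it bounds their total mass. The details are in Appendix A.

The lower bound is an explicit construction, based on the Cauchy transform of the semicircle law.

**Lemma 4.4.** *In the setting of Theorem 4.3, for each integer $k\ge1$ there is a nonsingular probit model with*
$$\max_{i\neq j}|z'_{ij}-z_{ij}|\le C16^{-k}\qquad\text{and}\qquad \tfrac1n\|\bar\Sigma'-\bar\Sigma\|_F\ge \frac ck-\frac2n .$$
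*If $16^k\ge6n$, one can take $z'=z$.*

*Proof.* Define the increasing function $h:[-1,1]\to(0,1/2)$ by $h+1/h=4-x$, and put $q=h(x)h(y)$. Subtracting the defining equations at $x$ and $y$ shows that the divided difference of $h$ is $q/(1-q)$. The divided difference of $x-h(x)/k$ is therefore
$$\Lambda=1-\frac{q}{k(1-q)}\ge\frac23,\qquad\text{and}\qquad \Lambda^2=1-\sum_{l\ge1}w_lq^l\quad\text{with } w_l=\frac{2k+1-l}{k^2}.$$
The first $2k$ coefficients $w_l$ are positive. Let $T=1-\sum_{l\le2k}w_lq^l$. Since $q\le1/4$, we have $|T-\Lambda^2|\le16^{-k}$ and $T\ge1/3$. Consider the model with
$$\nu_i=\frac{\mu_i-h(\mu_i)/k}{\sqrt2\tau},\qquad v_i'=\Big(\sqrt{w_l/2}\;h(\mu_i)^l\Big)_{l\le2k},\qquad \tau_i'^2=\frac{T(\mu_i,\mu_i)}2\ge\frac16 .$$
All its variances equal $1/2$, and $e_{ij}^2=T(\mu_i,\mu_j)$ for $i\neq j$. Thus $z'_{ij}=z_{ij}\Lambda/\sqrt T=z_{ij}+O(16^{-k})$.

If $16^k\ge6n$, adjust the off-diagonal covariances so that $e_{ij}=\Lambda(\mu_i,\mu_j)$ exactly. The adjustment has operator norm at most $n16^{-k}/2\le1/12$, so the diagonal part absorbs it.

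In either case, $\Sigma'$ has trace $n/2$ and $\Sigma'\succeq \mathbf h\mathbf h^\top/k$, where $\mathbf h=(h(\mu_i))_i$. Since $\|\Pi\mathbf h\|^2\ge cn$, we get $\|\bar\Sigma'\|_{\rm op}\ge cn/k$. On the other hand, $\|\bar\Sigma\|_{\rm op}\le2$. ∎

Taking $k=\lceil C\log\min(n,1/\eta)\rceil$ proves the lower bound in Theorem 4.3.

### 4.2 Identifiability: Heterogeneous Alternatives

Let $\pi$ be any distribution on the types allowed by Assumption 3.1, other than a point mass. Its support may be infinite-dimensional, or it may consist of two points.

**Theorem 4.5.** *Suppose Assumption 3.1 holds, and that $m$ of the alternatives, called anchors, have spread means and types drawn independently from $\pi$. The other types are arbitrary. With probability at least $1-m^{-10}$, every $(1/m)$-candidate satisfies*
$$|e_{ij}-d_{ij}|\le C\Big(\frac{\log^2m}{\sqrt m}+\frac{\log^5m}{m|\mu_i-\mu_j|}\Big)\qquad\text{for all } i\ne j, \tag{3}$$
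*and*
$$\|\bar\mu'-\bar\mu\|_\infty+\tfrac1n\|\bar\Sigma'-\bar\Sigma\|_F\le \frac{C\log^{5/2}m}{\sqrt m}. \tag{4}$$

With $m=\Theta(n)$, this and Theorem 3.2 give $R_0=\widetilde\Theta(n^{-1/2})$.

The reason for the faster rate is as follows. When all types agree, conditional negativity of $L\circ d$ constrains $L$ from one side only. Two distinct types supply test vectors on which $d$ has the opposite sign, and $L$ is then constrained from both sides. The proof is in Appendix B.

## 5 Finite-sample Guarantees: Upper and Lower Bounds

Theorem 4.5 holds for the whole convex relaxation, so it yields an estimator. The estimator needs to know neither $\pi$ nor which alternatives are anchors.

**Theorem 5.1.** *In the setting of Theorem 4.5, there is a polynomial-time algorithm that makes $Cn^2m^2\log(n/\delta)$ nonadaptive pairwise comparisons, one per user, and returns estimates satisfying (4) with probability at least $1-\delta-m^{-10}$.*

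Anchors may be discarded. Hence $\widetilde O(n^2/\varepsilon^4)$ comparisons give error $\varepsilon$ whenever there are $\widetilde\Omega(\varepsilon^{-2})$ anchors.

*Proof.* Query all pairs equally often and apply $\Phi^{-1}$ to the empirical frequencies. The true scores are bounded, so Hoeffding's inequality gives $\max|\hat z_{ij}-z_{ij}|\le1/(4m)$ with probability $1-\delta$. Find a vector $\nu$ and a pseudometric $e$ with
$$\Pi e\Pi\preceq0,\qquad \sum_{i,j}e_{ij}=n^2,\qquad\sum_i\nu_i=0,\qquad |\nu_i-\nu_j-\hat z_{ij}e_{ij}|\le \frac{e_{ij}}{2m},$$
and return (1). Every solution is a $(1/m)$-candidate, so Theorem 4.5 applies.

The centered and rescaled truth satisfies the last constraints with slack $c/m$. Since $\tau_i\ge1/B$, it satisfies the triangle inequalities with slack $c$. Schoenberg's theorem with $a=2/B^2$ gives $\Pi d\Pi\preceq-\sqrt a\,\Pi$. The feasible set is thus polynomially bounded and contains a ball of inverse-polynomial radius within the equality constraints. The ellipsoid method finds a solution in polynomial time. ∎

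Heterogeneity is essential for a guarantee of this kind.

**Theorem 5.2.** *Let $\varepsilon\le c$ and $n\ge C/\varepsilon$. Consider testing a given model as in Theorem 4.3 against all probit models with $\frac1n\|\bar\Sigma'-\bar\Sigma\|_F\ge\varepsilon$, with error probability $1/3$.*

1. *Every test, adaptive or not, needs $e^{c/\varepsilon}$ pairwise comparisons.*
2. *If $n\le e^{c/\varepsilon}$, no number of comparisons suffices.*
3. *If $n\ge e^{C/\varepsilon}$, then $e^{O(1/\varepsilon)}n^2\log n$ comparisons suffice.*

*Proof.* Apply Lemma 4.4 with $k=\lfloor c/\varepsilon\rfloor$. On any pair, the KL divergence between the two models is at most $C256^{-k}$. The chain rule and Pinsker's inequality give the first claim. The exact version of the lemma gives the second.

For the third, Theorem 4.3 gives $R_\eta<\varepsilon$ at $\eta=e^{-C/\varepsilon}$. Every alternative hypothesis therefore changes some choice probability by at least $c\eta$. It suffices to estimate all choice probabilities to accuracy $c\eta/3$. ∎

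## 6 Conclusions and Future Directions

The models that pairwise comparisons cannot tell apart always form an infinite set. Its radius can be of order $1$, of order $1/\log n$, or, up to logarithms, of order $n^{-1/2}$.

We have not removed the logarithmic gap in the last rate, and we do not claim that $\varepsilon^{-4}$ is optimal in Theorem 5.1. It also remains open to classify the models whose means are a function of their types. By Theorem 3.2, some of them have constant radius.

## A Independent Utilities: Proof of Theorem 4.3

Write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. Call a kernel *$\delta$-positive* on a set if it is uniformly within $\delta$ of a positive semidefinite kernel there. We begin with a kernel version of the classical two-constants estimate for analytic continuation.

**Lemma A.1.** *Let $K(z,w)$ be holomorphic in $z$, antiholomorphic in $w$, and bounded by $1$ on the unit disk. If $K$ is $\delta$-positive on $[-1/8,1/8]$, then it is $C\delta^{c(1-r)}$-positive on $\{|z|\le r\}$ for every $r<1$.*

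*Proof.* Let $F$ be holomorphic on the disk with $|F|\le1$. Its de la Vallée Poussin mean $V_kF$ keeps the Taylor coefficients up to degree $k$ and tapers them linearly to zero at degree $2k$. As a combination of two Fejér means, it satisfies $|V_kF|\le3$. The Schwarz lemma gives $|F(z)-V_kF(z)|\le4|z|^k$.

Let $PF$ be the Lagrange interpolant of $F$ at $5k$ equally spaced points $t_a$ spanning $[-1/8,1/8]$. Hermite's remainder formula gives $|F-PF|\le C(3/7)^{5k}$ on $|z|\le1/4$. By Cauchy's estimates,
$$|V_k(F-PF)|\le C4^{2k}(3/7)^{5k}\le C2^{-k}$$
on the unit disk.

Write $V_kPF(z)=\sum_ac_a(z)F(t_a)$. The Lagrange basis polynomials are bounded by $C^k$ on the disk, so $\sum_a|c_a(z)|\le C^k$. Applying this approximation in each variable gives
$$\Big|K(z,w)-\sum_{a,b}c_a(z)\overline{c_b(w)}K(t_a,t_b)\Big|\le C(r^k+2^{-k})\qquad(|z|,|w|\le r).$$
Replace $K(t_a,t_b)$ by its positive semidefinite approximation. This costs $C^{2k}\delta$ and makes the sum a positive semidefinite kernel. Take $k=\lfloor c\log(1/\delta)\rfloor$; the claim is trivial if $k<1$. ∎

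The main estimate concerns the interior of the interval.

**Proposition A.2.** *Let $x_0=0,x_1,\dots,x_{m-1}$ be spread, and let $\nu_0=0$. Suppose $e$ is a Euclidean distance matrix with bounded entries and*
$$e_{ij}=\frac{\nu_i-\nu_j}{x_i-x_j}+O(1/m)\qquad(i\neq j).$$
*Then there is a smooth $f$ such that, on $[-3/4,3/4]$,*
$$|f(x_i)-\nu_i|\le \frac C{\sqrt m},\qquad |f'|\le C,\qquad |f''|\le \frac C{\sqrt{\log m}},\qquad |f'''|\le \frac C{\log m}.$$

*Proof.* **Step 1: An analytic interpolant.** Let $L_{ij}=(\nu_i-\nu_j)/(x_i-x_j)$. For $i\ne0$, put $\sigma_i=1/x_i$ and $p_i=\nu_i/x_i^2$. Direct calculation gives
$$\frac{p_i-p_j}{\sigma_i-\sigma_j}=L_{i0}+L_{0j}-L_{ij}\qquad(i\neq j). \tag{5}$$
The matrix $(e_{i0}+e_{0j}-e_{ij})$ is positive semidefinite, because $e$ is conditionally negative. It differs from (5) by $O(1/m)$ in each off-diagonal entry. Completing (5) with a large constant on the diagonal therefore gives the Gram matrix of a basis $(b_i)$ with $\|b_i\|\le C$.

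Choose $u$ with $\langle u,b_i\rangle=p_i$, and define a linear map by $Tb_i=\sigma_ib_i+u$. By (5), $T$ is self-adjoint. In an orthonormal eigenbasis with eigenvalues $s_k$, we have $(s_k-\sigma_i)b_{ik}=u_k$. So the measure $\rho=\sum_ku_k^2\delta_{s_k}$ has no atom at any $\sigma_i$, and
$$p_i=\int\frac{d\rho(s)}{s-\sigma_i},\qquad \int\frac{d\rho(s)}{(s-\sigma_i)^2}\le C. \tag{6}$$

For $|s|\ge1$, some nonzero node $x_i$ lies within $C/m$ of $t=1/s$. Since $|x_i|\ge c/m$, it also satisfies $|x_i|\ge c|t|$. Then
$$(s-\sigma_i)^{-2}=\frac{x_i^2t^2}{(x_i-t)^2}\ge cm^2s^{-4}.$$
Summing the inequality in (6) over $i$ gives $\int_{|s|\ge1}s^{-4}d\rho\le C/m$. On $|s|\ge1$, expand
$$\frac1{s-\sigma}=\frac1s+\frac\sigma{s^2}+\frac{\sigma^2}{s^2(s-\sigma)}.$$
By Cauchy–Schwarz, the last term contributes $O(\sigma_i^2m^{-1/2})$ to $p_i$. Define
$$A=\int_{|s|\ge1}\frac{d\rho}{s^2},\qquad \beta=\int_{|s|\ge1}\frac{d\rho}{s},\qquad M=\rho((-1,1)),$$
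and
$$p(\sigma)=A\sigma+\beta+\int_{|s|<1}\frac{d\rho}{s-\sigma},\qquad f(z)=z^2p(1/z)=Az+\beta z^2-\int_{|s|<1}\frac{z^3\,d\rho}{1-sz}.$$
We have shown that $\nu_i=f(x_i)+O(m^{-1/2})$. At a node in $[1/2,3/4]$, (6) gives $A+M\le C$, and then $|\nu_i|\le C$ gives $|\beta|\le C$. It remains to prove that $M$ and $\beta^2$ are $O(1/\log m)$.

**Step 2: The Euclidean constraint.** For $x,y\in[-1/2,1/2]$, let $E(x,y)$ be the average of $e_{ij}^2$ over nodes with $|x_i-x|\le m^{-1/4}$ and $|x_j-y|\le m^{-1/4}$. This kernel is nonnegative and conditionally negative.

An $O(m^{-1/8})$ fraction of the pairs in the average have $|x_i-x_j|\le m^{-3/8}$. The others have $e_{ij}=f[x,y]+O(m^{-1/8})$. Hence
$$E(x,y)=f[x,y]^2+O(m^{-1/8}).$$
Now $f[x,y]=A+\beta(x+y)+O(M)$. The inequality $E(x,x)+E(y,y)\le2E(x,y)$ at $x=-y=1/2$ therefore gives
$$\beta^2\le C(M+m^{-1/8}). \tag{7}$$

The kernel $E(x,0)+E(0,y)-E(x,y)$ is positive semidefinite. Consequently
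$$\Gamma(z,w)=f[z,0]^2+f[0,\bar w]^2-f[z,\bar w]^2$$
is $Cm^{-1/8}$-positive on $[-1/2,1/2]$. It is bounded for $|z|,|w|\le1/2$. By Lemma A.1, it is $m^{-c}$-positive on $\{|z|\le1/3\}$.

**Step 3: Approaching the singularities.** For $\sigma,\sigma'$ in the upper half-plane, set
$$a(\sigma)=\frac{p(\sigma)}\sigma,\qquad G(\sigma,\sigma')=A+\int_{|s|<1}\frac{d\rho}{(s-\sigma)(s-\overline{\sigma'})}.$$
The calculation behind (5) gives
$$\Gamma(1/\sigma,1/\sigma')=a(\sigma)^2+\overline{a(\sigma')}^{\,2}-\big(a(\sigma)+\overline{a(\sigma')}-G(\sigma,\sigma')\big)^2. \tag{8}$$
Let $h=C_0/\log m$, where $C_0$ will be a large constant. Fix $\sigma_*=t+ih$ with $|t|\le2$. Write $a_*=a(\sigma_*)$, $G_*=G(\sigma_*,\sigma_*)\ge0$, and $S=1+|a_*|+G_*$.

We first bound (8) in terms of $S$ on the half-plane $H=\{\operatorname{Im}\sigma>h/2\}$. The weight $\omega(\sigma)=(\sigma-\overline{\sigma_*})/h$ satisfies $|\omega|\ge1$ and $|\sigma-\sigma_*|\le h|\omega|$ on $H$. It follows that $|s-\sigma_*|\le3|\omega||s-\sigma|$ for every real $s$. Thus
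$$|G(\sigma,\sigma')|\le9G_*|\omega(\sigma)||\omega(\sigma')|,\qquad |p(\sigma)-p(\sigma_*)|\le3hG_*|\omega(\sigma)|^2.$$
Since $|\sigma|\ge h/2$ and $|\sigma_*|\le3|\omega||\sigma|$, we also get $|a(\sigma)|\le6S|\omega(\sigma)|^2$. For an absolute constant $C$, the kernel
$$K(\sigma,\sigma')=\frac{\Gamma(1/\sigma,1/\sigma')}{CS^2\,\omega(\sigma)^4\,\overline{\omega(\sigma')}^{\,4}}$$
is therefore bounded by $1$ on $H$. By Step 2, it is $m^{-c}$-positive on the part of $H$ where $|\sigma|\ge3$.

Parametrize $H$ by the unit disk through $\sigma=ih/2+4i(1+\zeta)/(1-\zeta)$. The segment $[-1/8,1/8]$ maps into $\{|\sigma|\ge3\}$, and the preimage of $\sigma_*$ has $1-|\zeta|\ge ch$. Lemma A.1 gives
$$K(\sigma_*,\sigma_*)\ge-Cm^{-ch}=-Ce^{-cC_0}.$$
Here $|\omega(\sigma_*)|=2$, and (8) at $\sigma=\sigma'=\sigma_*$ equals $4G_*\operatorname{Re}a_*-G_*^2-2|a_*|^2$. For $C_0$ large enough,
$$G_*^2+2|a_*|^2-4G_*\operatorname{Re}a_*\le \frac{S^2}6\le\frac{1+|a_*|^2+G_*^2}2.$$
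That is, $G_*^2+3|a_*|^2\le8G_*\operatorname{Re}a_*+1$. If $G_*\ge1$, divide by $G_*$. If $G_*<1$, the inequality forces $|a_*|\le3$. In both cases,
$$G_*\le8\operatorname{Re}a_*+25. \tag{9}$$

**Step 4: Integration.** Integrate (9) over $t\in[-2,2]$. The left side gives at least $M/h$. On the right, Cauchy's theorem lets us replace the horizontal path by the path
$$-2+ih\ \to\ -2+2i\ \to\ 2+2i\ \to\ 2+ih.$$
On this path $|\sigma|\ge2$, so $|a|\le C$. Thus $M\le Ch$, and (7) completes the proof. ∎

*Proof of the upper bound in Theorem 4.3.* Select $m\asymp\min(n,\eta^{-1/2})$ alternatives with spread means, and put $\lambda=1/\log m$ and $r=m^{-1/10}$. Take any rival, scale it as in Lemma 4.2, and divide $e$ by $\sqrt2\tau$. By (2), $e_{ij}=L_{ij}+O(1/m)$ on the selected alternatives.

Interpolate the selected points $(\mu_i,\nu_i)$ linearly and extend by constants. Let $F$ be the convolution of this function with a smooth mollifier of radius $r$. Then $F$ is $C$-Lipschitz, and $\nu_i=F(\mu_i)+O(r)$ for all $n$ alternatives.

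Suppose $1-|x|\ge8r$, and put $\ell=(1-|x|)/2$. Center an interval of radius $\ell$ at the selected mean nearest to $x$. It contains $\Theta(m\ell)\ge cm^{9/10}$ selected means. Rescale both $\mu$ and $\nu$ by $1/\ell$ and apply Proposition A.2. In the original coordinates, the approximation error is $O(m^{-1/2})$. After mollification, it contributes $O(m^{-1/2}r^{-3})=O(m^{-1/5})$ to the second and third derivatives. Therefore
$$|F'''(x)|\le\frac{C\lambda}{(1-|x|)^2},\qquad |F''(0)|\le C\sqrt\lambda.$$
Integrating twice gives
$$F'(x)=F'(0)+F''(0)x+O(\lambda\psi(x)),\qquad\text{where } \psi(x)=\log\frac4{1-|x|+r}.$$
This also holds when $1-|x|<8r$, because there $\lambda\psi\ge c$. Using (2) and the boundedness of $e$, we obtain
$$e_{ij}=F'(0)+\tfrac12F''(0)(\mu_i+\mu_j)+O\Big(\lambda\psi(\mu_i)+\lambda\psi(\mu_j)+\min\Big\{1,\frac r{|\mu_i-\mu_j|}\Big\}\Big).$$
The error term has root mean square $O(\lambda+\sqrt r)=O(\lambda)$ over all pairs. Since $F''(0)^2=O(\lambda)$, the matrix $e\circ e$ is within root-mean-square distance $O(\lambda)$ of a matrix of the form $(u_i+u_j)$. Centering annihilates such matrices, so (1) gives $\frac1n\|\bar\Sigma'\|_F\le C\lambda$. Finally, $\frac1n\|\bar\Sigma\|_F\le Cn^{-1/2}\le C\lambda$. ∎

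## B Heterogeneous Alternatives: Proof of Theorem 4.5

For types $\theta=(v,\tau)$ and $\theta'=(v',\tau')$, let
$$d(\theta,\theta')=(\|v-v'\|^2+\tau^2+\tau'^2)^{1/2},$$
so that $d_{ij}=d(\theta_i,\theta_j)$ for $i\ne j$. If $\theta\ne\theta'$, squaring both sides shows that
$$d(\theta,\theta)+d(\theta',\theta')<2d(\theta,\theta'). \tag{10}$$
Let $U_+$ and $U_-$ be sufficiently small neighborhoods of two distinct points in the support of $\pi$.

Group consecutive anchors into disjoint pairs $(i^+,i^-)$. Until the last step, we index by pairs and write $m$ for their number, which affects only constants. Put $x_i=\mu_{i^+}$, $\nu_i=\nu_{i^+}$, $L_{ij}=L_{i^+j^+}$, and $\ell=\log m$. The variables $\Theta_i=(\theta_{i^+},\theta_{i^-})$ are independent and identically distributed. Let $\chi_i$ be the indicator of $\Theta_i\in U_+\times U_-$. For a candidate $(\nu,e)$, define
$$M^+_{ij}=\frac{e_{i^+j^+}}{\kappa_+},\qquad M^-_{ij}=\frac{\chi_i\chi_j}{\kappa_-}\big(e_{i^+j^+}-e_{i^+j^-}-e_{i^-j^+}+e_{i^-j^-}\big).$$
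For any $\kappa_\pm>0$, the matrix $M^+$ is conditionally negative and $M^-\preceq0$.

Replacing $e$ by $d$ in these formulas defines bounded symmetric kernels $k^\pm(\Theta_i,\Theta_j)$ for $i\neq j$. By (10), we can choose constants $\kappa_\pm>0$ so that $\mathbb Ek^\pm=\pm1$.

By Lemma 4.2, $\nu$ is a $C$-Lipschitz function of the mean on the anchors. Replacing an anchor by its partner thus changes $L_{ij}$ by $O(1/|i-j|)$. So (2) gives
$$M^\pm_{ij}=L_{ij}\,k^\pm(\Theta_i,\Theta_j)+O(1/|i-j|)\quad(i\neq j),\qquad M_{ii}^\pm=O(1). \tag{11}$$

The candidate may depend on the types, so we need concentration that is uniform in $\nu$. Let $k$ be either kernel, and put $\zeta_{ij}=k(\Theta_i,\Theta_j)-\mathbb Ek$.

**Lemma B.1.** *Let $I$ be an interval of $w$ indices. Let $Z$ be a fixed symmetric matrix with bounded entries, supported on $I\times I$, and define*
$$N_Z(f)=\sum_{i\ne j}Z_{ij}\zeta_{ij}\frac{f_i-f_j}{x_i-x_j}.$$
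*With probability at least $1-m^{-20}$, the following hold.*

1. *Every $C$-Lipschitz $f$ satisfies $|N_Z(f)|\le Cw\ell^{3/2}\min(w,1+m\|f\|_\infty)^{1/2}$.*
2. *If $Z\mathbf 1=0$, then $|N_Z(x)|\le Cw\ell$.*

*Proof.* We have $N_Z(f)=2\sum_i f_ic_i$, where $c_i=\sum_{j\ne i}Z_{ij}\zeta_{ij}/(x_i-x_j)$. For an interval $J\subseteq I$, antisymmetry cancels the terms of $\sum_{i\in J}c_i$ with both indices in $J$. Changing one $\Theta_l$ therefore changes this sum by at most some $\delta_l$, where $\delta_l\le Cm\ell$ and $\sum_l\delta_l\le Cm|J|\ell$. McDiarmid's inequality and a union bound give
$$\Big|\sum_{i\in J}c_i\Big|\le Cm|J|^{1/2}\ell^{3/2}\qquad\text{for all } J.$$

Split $I$ into at most $2w/t$ blocks of length at most $t=\lfloor\min(w,1+m\|f\|_\infty)\rfloor$. If $t=w$, subtract a constant from $f$, which does not change $N_Z(f)$. On each block, the size and total variation of $f$ are then $O(t/m)$. Summation by parts bounds the contribution of each block by $Ct^{3/2}\ell^{3/2}$. This proves the first claim.

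For the second, use the Hoeffding decomposition $\zeta_{ij}=\phi(\Theta_i)+\phi(\Theta_j)+\zeta'_{ij}$, where $\zeta'_{ij}$ has mean zero given either argument. Since $Z\mathbf 1=0$, the linear terms contribute $-2\sum_i Z_{ii}\phi(\Theta_i)=O(w)$. Martingale differences $Y_l$ satisfy $\|\sum Y_l\|_p^2\le(p-1)\sum\|Y_l\|_p^2$ for $p\ge2$ (Rio, 2009). Applying this twice gives $\|\sum_{i<j}Z_{ij}\zeta'_{ij}\|_p\le Cpw$. Take $p=C\ell$ and use Markov's inequality. ∎

Below we use $O(m\ell)$ matrices $Z$, all determined by the points $x_i$ alone. We condition on the conclusions of Lemma B.1 for all of them and for both kernels.

Decompose $\nu$ by least squares as
$$\nu_i=\alpha+Ax_i+\beta x_i^2+r_i.$$
Then $|A|,|\beta|\le C$, and $r$ is $C$-Lipschitz. Define
$$K=1+m\|r\|_\infty,\qquad b=|\beta|\sqrt m,\qquad E=\ell^{3/2}(\sqrt K+b).$$
Let $u$ be a bounded vector supported on $I$ with $\sum_i u_i=0$. By (11), and by Lemma B.1 with $Z=uu^\top$ applied separately to $x$, $x^2$ and $r$,
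$$u^\top M^\pm u=\pm\sum_{i\ne j}u_iu_jL_{ij}+O(wE).$$
Both left sides are nonpositive. Hence, by polarization, any two such vectors in our list satisfy
$$\Big|\sum_{i\ne j}u_iu'_jL_{ij}\Big|\le CwE,\qquad |u^\top M^-u|\le CwE. \tag{12}$$

**Lemma B.2.** *We have $K\le C(\ell^5+\ell^{5/2}b)$.*

*Proof.* Let $h$ be a bounded vector on $I$ that is orthogonal to $1$, $x$ and $x^2$. Let $s\asymp w/m$ be the standard deviation of $x$ on $I$. Let $y$ be the standardization of $x$ on $I$, so that $\sum y_i=0$, $\sum y_i^2=w$ and $|y_i|\le C$. On $I\times I$, put
$$W_{ij}=(y_i-y_j)(h_i-h_j)(1+y_iy_j).$$
This matrix is symmetric. Its row sums vanish, because $\sum_j(y_i-y_j)(1+y_iy_j)=0$ and $h$ annihilates quadratics.

Expanding $W$ gives eight products $u_iu_j'$ of bounded vectors. Since the row and column sums of $W$ vanish, we may center each of these vectors on $I$. Then (12) bounds $\sum_{i\neq j} W_{ij}L_{ij}$ by $CwE$. On the other hand, direct calculation gives $\sum_{i\ne j}W_{ij}L_{ij}=(2w/s)\sum_i h_i\nu_i$. Therefore
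$$\Big|\frac1w\sum_{i\in I}h_i\nu_i\Big|\le \frac{CE}m. \tag{13}$$

Fix $i$. Choose nested intervals $I_1\subset\dots\subset I_T=[m]$ containing $i$, with $|I_1|=3$, $|I_{t+1}|\le2|I_t|$ and $T\le C\ell$. Let $q_t$ be the least-squares quadratic fit to $\nu$ on $I_t$. Then $q_1(x_i)=\nu_i$ and $q_T(x_i)=\nu_i-r_i$.

On three or more points with comparable gaps, the maximum modulus of a quadratic is at most $C$ times its root mean square. So $q_t(x_i)$ is a weighted sum of the $\nu_j$ with weights $O(1/|I_t|)$, and these weights reproduce quadratics. Each difference $q_{t+1}(x_i)-q_t(x_i)$ therefore has the form bounded in (13).

Telescoping gives $K\le1+C\ell E\le C\ell^{5/2}(\sqrt K+b)$, which implies the claim. ∎

**Lemma B.3.** *We have $b\le C\ell^2$, and hence $K\le C\ell^5$.*

*Proof.* Let $y$ be the standardization of $x$ on $[m]$. Since $M^-\preceq0$, Cauchy–Schwarz and (12) give
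$$|y^\top M^-\mathbf 1|^2\le|y^\top M^-y|\,|\mathbf 1^\top M^-\mathbf 1|\le Cm^3E.$$
By (11) and Lemma B.1 with $Z=(y\mathbf 1^\top+\mathbf 1y^\top)/2$,
$$-y^\top M^-\mathbf 1=\sum_{i\ne j}y_iL_{ij}+O(m^{3/2}\ell^{3/2}).$$
Substituting $L_{ij}=A+\beta(x_i+x_j)+O(K/|i-j|)$, the sum equals $\beta(m-2)\sum_iy_ix_i+O(Km\ell)$. Since $\sum_i y_ix_i\ge cm$, we conclude that
$$b\le C\big(\sqrt E+\ell^{3/2}+K\ell/\sqrt m\big).$$
Lemma B.2 gives $E\le C(\ell^4+\ell^{3/2}b)$ and $K\ell/\sqrt m=o(1)(1+b)$. Thus $b\le C(\ell^2+\ell^{3/4}\sqrt b)$, and the claim follows. ∎

*Proof of Theorem 4.5.* Return to the original indices. Every mean is within $C/m$ of one of the points $x_i$. By Lemma B.3 and (2), all $n$ alternatives satisfy
$$\nu_i=\alpha+A\mu_i+\beta\mu_i^2+O(\ell^5/m),\qquad\text{with } |\beta|\le C\ell^2/\sqrt m.$$
The scaling $L_{1n}=1$ forces $A=1+O(\ell^2/\sqrt m)$. Now (2) gives (3).

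Both $e$ and $d$ are bounded. For $t\ge1/m$, the mean of $\min\{1,t/|\mu_i-\mu_j|\}^2$ over all pairs is $O(t)$. Hence (3) gives $\frac1n\|e-d\|_F\le C\ell^{5/2}/\sqrt m$. The normalizing constants in (1) are bounded below and differ by at most the same amount. This proves (4). ∎

## C Proof of Lower Bounds: Theorem 3.2

**The universal bound.** Let $\nu_i=\mu_i+\epsilon(-1)^i/n$ for a small constant $\epsilon$. Put $Q_{ij}=L_{ij}-1$ for $i\ne j$ and $Q_{ii}=0$.

For $\delta$-separated reals $\mu_i$, the matrix with off-diagonal entries $1/(\mu_i-\mu_j)$ and zero diagonal has operator norm at most $\pi/\delta$ (Montgomery and Vaughan, 1974). The matrix $Q$ is $\epsilon/n$ times its commutator with a diagonal sign matrix, so $\|Q\|_{\rm op}\le C\epsilon$. Also $|Q_{ij}|\le C\epsilon/|i-j|$, so $\|Q\circ Q\|_{\rm op}\le C\epsilon^2$.

Off the diagonal, $d_{ij}^2=\Sigma_{ii}+\Sigma_{jj}-2\langle v_i,v_j\rangle$. Entrywise multiplication by this expression increases operator norms by at most a constant factor. Hence
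$$\Delta=(2Q+Q\circ Q)\circ d\circ d$$
has operator norm at most $C\epsilon$, and $\Sigma'=\Sigma-\Delta/2$ is positive definite. The model $(\nu,\Sigma')$ has distances $L_{ij}d_{ij}$, so its scores equal $z$.

Each entry $\Delta_{i,i+1}$ has size at least $c\epsilon$. Therefore
$$\|\Pi\Delta\Pi\|_F\ge\|\Delta\|_F-2\|\Delta\|_{\rm op}\ge c\sqrt n.$$
The normalizer $s^2$ changes by $\mathbf 1^\top\Delta\mathbf 1/(2n^2)=O(1/n)$, which contributes only $O(1)$ in Frobenius norm. Thus $R_0\ge c/\sqrt n$.

**A model of constant radius.** Take any spread means. Put $t_i=\mu_i+2$ and $Y_i=(\xi_0+\xi_i)/\sqrt2$, where $\xi_0$ is another independent standard Gaussian. Define
$$X_i=t_i(1+Y_i)-2,\qquad X_i'=-\frac{1+Y_i}{t_i}.$$
The first model satisfies Assumption 3.1. The mean and standard deviation of $X'_i-X'_j$ are those of $X_i-X_j$ divided by $t_it_j$, so the scores agree.

Up to Frobenius error $O(\sqrt n)$, the two normalized covariances are $\Theta(1)$ multiples of $uu^\top$ and $u'u'^\top$, where $u=\Pi(t_i)_i$ and $u'=\Pi(1/t_i)_i$. Both vectors have norm $\Theta(\sqrt n)$. The angle between their spans is bounded below, because the $t_i$ are spread over $[1,3]$ and $1/t$ is not affine. Hence $R_0\ge c$. ∎
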